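\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathsf A}
\newcommand{\Ob}{\mathsf O}
\newcommand{\M}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\DS}{\mathscr S}
\newcommand{\Id}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\title{Simultaneously Optimal Couplings for Scoring Functions:\\ Classification, Rigidity and Sharp Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
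Each consistent score of an elicitable functional defines an optimal transport problem. For elicitable coherent risk measures, Pesenti and Vanduffel showed that the comonotonic coupling solves all of these problems at once. We determine which functionals have such a simultaneously optimal coupling, allowing arbitrary outcome spaces and vector-valued functionals. Under mild conditions, and unless the continuous strictly consistent score is unique up to a factor, they are exactly the real-valued functionals that are monotone in a scalar index of the outcome. For vector-valued functionals, and for non-monotone translation invariant ones, the failure is total: two continuous strictly consistent scores that share optimal couplings are proportional. The vector-valued case rests on a rigidity theorem for merely continuous transport costs. For real-valued functionals, monotone or not, we also find the exact worst-case factor by which the comonotonic coupling exceeds the optimal cost. We apply the results to the Esscher premium and to Expected Shortfall.
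\end{abstract}

\noindent\textbf{Keywords.} Optimal transport, elicitability, scoring functions, comonotonicity, risk measures, inverse optimal transport

\section{Introduction}

This work asks when the solution of an optimal transport (OT) problem, whose cost is a scoring function, depends only on the functional that is being scored. A functional such as the mean or a quantile has many consistent scores, and there is often no compelling reason to prefer one of them \cite{Ehm,Gneiting}. A coupling that is optimal for all of them makes this choice irrelevant to the transport plan.

Pesenti and Vanduffel \cite{PV} introduced the Monge-Kantorovich (MK) divergences induced by scores, which extend the Bregman-Wasserstein divergences of \cite{CJ,RW}. On the real line they proved that the comonotonic coupling is optimal for the scores of the mean, quantiles, expectiles and shortfall risk measures. They deduced that it is optimal for every strictly consistent score of a 1-elicitable coherent risk measure. The resulting quantile formulas are used in robust risk assessment, see \cite{LVB,TP}. These results rely on explicit forms of the scores. They do not say which other functionals have a simultaneously optimal coupling, comonotonic or otherwise. In particular, they do not treat multivariate outcomes, functionals such as Expected Shortfall that are elicitable only as part of a vector \cite{FZ}, or non-monotone premium principles.

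Our main result, Theorem~\ref{thm:main}, is a classification. Leaving aside functionals with essentially one score, simultaneously optimal couplings exist for all marginals if and only if the functional is real-valued and monotone in a scalar index of the outcome. For vector-valued functionals and for translation invariant functionals on the line there is no intermediate case. Either all consistent scores share an optimal coupling, or any two non-proportional continuous strictly consistent scores already disagree on some pair of two-point marginals. We also give a quantitative form of the theorem of \cite{PV} that needs no monotonicity. Theorem~\ref{thm:sharp} bounds the cost of the comonotonic coupling by $\kappa$ times the MK divergence, for all consistent scores and all marginals. The constant $\kappa$ is explicit and best possible, and it equals one for expectiles. No differentiability is assumed in these theorems.

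The vector-valued case follows from Theorem~\ref{thm:rigid}, which concerns general costs: in dimension at least two, a continuous cost that distinguishes points is determined, up to a factor and separable terms, by its optimal two-point matchings. The closest results that we know of come from inverse OT. Gonz\'alez-Sanz, Groppe and Munk identify differentiable convex or concave costs of the form $h(x-y)$ with the help of optimal values or potentials \cite{GGM}, and they treat finite spaces in \cite{GGM2}. Peyr\'e, Poon and Tron \cite{PPT} identify bilinear costs from one Brenier map. We use all two-point problems, but impose no functional form or smoothness. Scalar indices also appear in the work of Chiappori, McCann and Pass \cite{CMP}, who show that a smooth cost that is nested for all marginals factors through an index. Their condition concerns a single cost, whereas ours compares different costs. Our treatment of one threshold at a time is close to their construction by level sets, and it uses a version of the mixture representations of \cite{Ehm,Lambert,Schervish,Steinwart}.

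Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:couplings} proves the sharp bound, the two rigidity theorems and the classification. Section~\ref{sec:app} contains applications.

\section{Monge-Kantorovich divergences for general functionals}\label{sec:setting}

\subsection{Elicitable functionals and their scores}

Outcomes lie in a Polish space $\Ob$, and $\M$ is the set of finitely supported distributions on $\Ob$. The action domain $\A\subseteq\R^k$ is convex with non-empty interior. A functional $T$ assigns to each $F\in\M$ a non-empty set $T(F)\subseteq\A$. Set values are allowed so as to include quantiles.

\begin{definition}[Consistent score]
A score is a Borel map $S\colon\A\times\Ob\to[0,\infty)$. We write $\bar S(z,F):=\int S(z,y)\dd F(y)$. The score is \emph{consistent} for $T$ if $T(F)\subseteq\arg\min_z\bar S(z,F)$ for all $F\in\M$, and \emph{strictly consistent} if equality always holds. It is \emph{continuous} if $S(\cdot,y)$ is continuous for every $y$.
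\end{definition}

As in \cite{PV}, consistent scores are normalised so that $S(z,y)=0$ for $z\in T(\delta_y)$. Consistency on any class containing $\M$ implies consistency in our sense. The following conditions on $T$ are in force throughout.

\begin{assumption}[Standing conditions]\label{asm}\leavevmode
\begin{enumerate}[label=$(\roman*)$]
\item $T$ has a continuous strictly consistent score, denoted by $S_0$.
\item For every $z\in\A$ there is $F\in\M$ with $T(F)=\{z\}$.
\item If $k=1$, then $\A$ is open and every $T(F)$ is an interval. Moreover, for each finite $B\subseteq\Ob$, the sets $T(F)$ with $F$ supported in $B$ lie in one compact subset of $\A$.
\end{enumerate}
\end{assumption}

If $\Ob=\A$ is an open interval and $T(F)$ is an interval in the convex hull of the support of $F$, then $(ii)$ and $(iii)$ hold. Means, quantiles, expectiles and shortfall risk measures therefore satisfy the assumption. The interval condition excludes some $\Lambda$-quantiles with increasing $\Lambda$.

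\begin{definition}[Monotonicity and translation invariance]
Let $k=1$. An \emph{index} is a Borel map $q\colon\Ob\to\R$. We call $T$ \emph{$q$-monotone} if $\min T(F)\le\min T(G)$ and $\max T(F)\le\max T(G)$ whenever the law of $q$ under $G$ stochastically dominates its law under $F$. For $\Ob\subseteq\R$ and $q(y)=y$ we say \emph{monotone}. We call $T$ \emph{translation invariant} if $\Ob=\A=\R$, $T(\delta_0)=\{0\}$, and shifting $F$ by any $m\in\R$ shifts $T(F)$ by $m$.
\end{definition}

\subsection{Divergences and compatible costs}

\begin{definition}[Monge-Kantorovich divergence -- \cite{PV}]
Let $\mu$ and $\nu$ be Borel probability measures on $\Ob$ and $\A$, and let $\Pi(\mu,\nu)$ be the set of their couplings. A score $S$ induces the MK divergence
\[
\DS(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\int S(z,y)\,\pi(\mathrm dy,\mathrm dz)\in[0,\infty].
\]
A coupling is \emph{optimal} for $S$ if it attains the infimum.
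\end{definition}

The setting of \cite{PV} is that of real outcomes and actions. For $k=1$, a coupling $(Y,Z)$ is \emph{$q$-comonotonic} if $(q(Y),Z)$ is comonotonic. Such a coupling always exists: write $q(Y)$ as its quantile function evaluated at a uniform variable $U$, and let $Z$ be the $U$-quantile of $\nu$.

\begin{definition}[Compatible costs]
Two functions $c_1,c_2\colon\A\times\Ob\to\R$ are \emph{compatible} if they have a common optimal coupling for all marginals of the form $\mu=\frac12(\delta_y+\delta_{y'})$, $\nu=\frac12(\delta_z+\delta_{z'})$.
\end{definition}

Every coupling of such marginals is a mixture of the two matchings. In terms of the cross-difference
\[
\Delta c(z,z';y,y'):=c(z',y)-c(z,y)-c(z',y')+c(z,y'),
\]
compatibility therefore means that
\begin{equation}\label{eq:compat}
\Delta c_1\cdot\Delta c_2\ge0\quad\text{everywhere.}
\end{equation}

\section{Simultaneously optimal couplings}\label{sec:couplings}

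We take $k=1$ in Sections~\ref{sec:rep}, \ref{sec:sharp} and \ref{sec:trans}, and $k\ge2$ in Section~\ref{sec:vector}. Section~\ref{sec:main} combines the results.

\subsection{Scores of real-valued functionals}\label{sec:rep}

Versions of the two results in this subsection are known under other hypotheses; see \cite{BB,Lambert,Nau} for the first and \cite{Ehm,Lambert,Osband,Schervish,Steinwart} for the second. We prove the forms that we need. By Assumption~\ref{asm} $(i)$ and $(iii)$, for all $F,G\in\M$,
\begin{equation}\label{eq:graph}
\big\{(p,z)\in[0,1]\times\A:\ z\in T((1-p)F+pG)\big\}\quad\text{is compact.}
\end{equation}

\begin{lemma}[Order sensitivity]\label{lem:order}
Let $S$ be consistent. If $\min T(F)\le z<z'$ or $z'<z\le\max T(F)$, then $\bar S(z,F)\le\bar S(z',F)$. The inequality is strict if $S$ is strictly consistent and $z'\notin T(F)$.
\end{lemma}

\begin{proof}
By symmetry, consider the first case. Choose $G$ with $T(G)=\{z'\}$ and put $F_p=(1-p)F+pG$. The sets $\{p:\min T(F_p)\le z\}$ and $\{p:\max T(F_p)\ge z\}$ are closed and non-empty, and they cover $[0,1]$. They therefore meet, so $z\in T(F_p)$ for some $p<1$. Consistency gives
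\[
(1-p)\big[\bar S(z',F)-\bar S(z,F)\big]\ge p\big[\bar S(z,G)-\bar S(z',G)\big]\ge0 .
\]
Let $S$ be strictly consistent and $z'\notin T(F)$. If $p>0$, the last inequality is strict. If $p=0$, then $z\in T(F)$ and the claim is immediate.
\end{proof}

For a non-degenerate compact interval $I\subset\A$, let $z_I$ be the point of $I$ nearest to $z$. By the lemma, the truncated score
\begin{equation}\label{eq:trunc}
S_I(z,y):=S_0(z_I,y)-\min_{I}S_0(\cdot,y)
\end{equation}
is consistent. By Assumption~\ref{asm} $(ii)$ it is neither zero nor strictly consistent. Hence, for $\varepsilon>0$, the score $S_I+\varepsilon S_0$ is continuous, strictly consistent and not proportional to $S_0$.

We next construct an identification function from the values of $T$ on two-point distributions. Write $T(\delta_y)=[t_-(y),t_+(y)]$. For $t_+(y)<\theta<t_-(y')$, put $F_\rho:=(\delta_y+\rho\,\delta_{y'})/(1+\rho)$ and define the \emph{critical odds}
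\[
r_\theta(y,y'):=\max\{\rho\ge0:\ \min T(F_\rho)\le\theta\}.
\]
By \eqref{eq:graph} the maximum exists and $\theta\in T(F_{r_\theta})$. Thus $r_\theta>0$. The map $\theta\mapsto r_\theta$ is non-decreasing and, again by \eqref{eq:graph}, right-continuous.

Split $\A$ into consecutive cells $[\theta_j,\theta_{j+1})$, $j\in\mathbb Z$. There are outcomes $a_j,b_j$ with $t_+(a_j)<\theta_j$ and $t_-(b_j)>\theta_{j+1}$. Indeed, if $T(F)=\{z\}$ with $z>\theta_{j+1}$, then some atom $b_j$ of $F$ has $S_0(z,b_j)<S_0(\theta_{j+1},b_j)$, and Lemma~\ref{lem:order} applies. The argument for $a_j$ is symmetric. For $\theta$ in the $j$-th cell, set
\[
V(\theta,y):=\begin{cases}
r_\theta(y,b_j),&\theta>t_+(y),\\
0,&\theta\in T(\delta_y),\\
-r_\theta(a_j,b_j)/r_\theta(a_j,y),&\theta<t_-(y).
\end{cases}
\]
The function $V(\cdot,y)$ has finite one-sided limits and is right-continuous outside $T(\delta_y)$.

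To include discontinuous scores we use \emph{cuts} $\omega=\theta\pm$, where $\theta\in\A$. We write $z>\theta-$ if $z\ge\theta$, and $z>\theta+$ if $z>\theta$; otherwise $z<\omega$. The value $V(\theta\pm,y)$ is the corresponding one-sided limit. A non-decreasing function $g$ defines a measure $\mathrm dg$ on cuts. Its continuous part is placed on the cuts $\theta+$, and its left and right jumps at $\theta$ are placed at $\theta-$ and $\theta+$. Thus $g(z')-g(z)=\mathrm dg(\{\omega:z<\omega<z'\})$ for $z<z'$.

\begin{proposition}[Mixture representation]\label{prop:mix}
The function $V$ is Borel, and
\begin{equation}\label{eq:ratio}
r_\theta(y,y')=-V(\theta,y)/V(\theta,y')\qquad\text{for }t_+(y)<\theta<t_-(y').
\end{equation}
For every consistent score $S$ there is a locally finite measure $H$ on cuts such that
\begin{equation}\label{eq:mix}
S(z,y)=\int\Big(V(\omega,y)_+\,\Id_{\{z>\omega\}}+V(\omega,y)_-\,\Id_{\{z<\omega\}}\Big)\dd H(\omega),
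\end{equation}
where $x_\pm=\max(\pm x,0)$. If $S$ is continuous and strictly consistent, then $H$ is an atomless measure on $\A$ with full support.
\end{proposition}

\begin{proof}
Let $t_+(y)<t_-(y')$. The functions $f=S(\cdot,y)$ and $g=-S(\cdot,y')$ are non-decreasing on $[t_+(y),t_-(y')]$. For $z<z'$ in this interval, \eqref{eq:graph} gives $z\in T(F_{r_{z+}})$ and $z'\in T(F_{r_{z'-}})$, where $F_\infty=\delta_{y'}$. Consistency yields
\begin{equation}\label{eq:sandwich}
r_{z+}\big(g(z')-g(z)\big)\le f(z')-f(z),\qquad \frac{f(z')-f(z)}{r_{z'-}}\le g(z')-g(z).
\end{equation}
We differentiate the Stieltjes measures to compare the continuous parts, and let $z'\downarrow z$ or $z\uparrow z'$ to compare the jumps. This gives $\mathrm df=r_\omega\dd g$ on subintervals where $r$ is bounded, and $\mathrm dg=r_\omega^{-1}\dd f$ on subintervals where $1/r$ is bounded.

On the cuts between $\theta_j$ and $\theta_{j+1}$, let $H$ be the measure of $-S(\cdot,b_j)$. Apply the preceding identities to the pairs $(y,b_j)$, $(a_j,y)$ and $(a_j,b_j)$. They show that $\mathrm dS(\cdot,y)=V(\cdot,y)\dd H$ on both sides of $T(\delta_y)$. As $S(\cdot,y)$ vanishes on $T(\delta_y)$, we obtain \eqref{eq:mix}. The last assertion follows from Lemma~\ref{lem:order}.

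Now take $S=S_0$, with measure $H_0$. Then \eqref{eq:ratio} holds $H_0$-almost everywhere, and hence everywhere by right-continuity. By \eqref{eq:sandwich}, $r_\theta$ is the limit of $(f(\theta+\frac1n)-f(\theta))/(g(\theta+\frac1n)-g(\theta))$. Also, $t_+(y)<\theta$ if and only if $S_0(\theta',y)<S_0(\theta,y)$ for some rational $\theta'<\theta$, and similarly for $t_-$. Hence $V$ is Borel.
\end{proof}

\subsection{A sharp bound for the comonotonic coupling}\label{sec:sharp}

By \eqref{eq:ratio}, $T$ determines $V$ up to a positive factor depending on $\theta$. The following constant therefore depends only on $T$ and $q$.

\begin{definition}[Monotonicity constant]
For an index $q$, let $\kappa(T,q)$ be the least $\kappa\ge1$ such that
\begin{equation}\label{eq:kappa}
V(\theta,y)_+\le\kappa\,V(\theta,x)_+\quad\text{and}\quad V(\theta,x)_-\le\kappa\,V(\theta,y)_-
\end{equation}
for all $\theta\in\A$ and all $x,y$ with $q(x)\le q(y)$. If there is no such $\kappa$, put $\kappa(T,q)=\infty$.
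\end{definition}

\begin{theorem}[Sharp bound]\label{thm:sharp}
Let $k=1$ and $\kappa=\kappa(T,q)$. If $\kappa<\infty$, then
\begin{equation}\label{eq:sharp}
\DS(\mu,\nu)\le\int S\dd\pi^*\le\kappa\,\DS(\mu,\nu)
\end{equation}
for every consistent score $S$, all marginals $\mu,\nu$, and every $q$-comonotonic $\pi^*\in\Pi(\mu,\nu)$. Whether or not $\kappa$ is finite, the upper bound is false for every smaller constant, even for continuous strictly consistent scores and two-point marginals.
\end{theorem}

\begin{proof}
Fix $\pi\in\Pi(\mu,\nu)$ and a cut $\omega$, and write $V_\pm=V(\omega,\cdot)_\pm$. The inequalities \eqref{eq:kappa} pass to one-sided limits. Let $p(y)$ and $p^*(y)$ be the conditional probabilities of $\{Z>\omega\}$ given $Y=y$ under $\pi$ and $\pi^*$. By comonotonicity there is $t\in[-\infty,\infty]$ such that, $\mu$-almost everywhere, $p^*=1$ on $\{q>t\}$ and $p^*=0$ on $\{q<t\}$.

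The measures $\alpha=(p^*-p)_+\,\mu$ and $\beta=(p-p^*)_+\,\mu$ have equal mass. They are concentrated on $\{q\ge t\}$ and $\{q\le t\}$, respectively. Hence $\int V_+\dd\alpha\le\kappa\int V_+\dd\beta$ and $\int V_-\dd\beta\le\kappa\int V_-\dd\alpha$. With
\[
C:=\int\big(V_+\min(p,p^*)+V_-(1-\max(p,p^*))\big)\dd\mu,
\]
we obtain
\begin{align*}
\int\big(V_+p^*+V_-(1-p^*)\big)\dd\mu&=C+\int V_+\dd\alpha+\int V_-\dd\beta\\
&\le\kappa\Big(C+\int V_+\dd\beta+\int V_-\dd\alpha\Big)=\kappa\int\big(V_+p+V_-(1-p)\big)\dd\mu .
\end{align*}
Integrate with respect to $H$. By \eqref{eq:mix} and Tonelli's theorem, $\int S\dd\pi^*\le\kappa\int S\dd\pi$. This proves \eqref{eq:sharp}.

For sharpness it suffices to consider $1\le\kappa'<\kappa$. Suppose that $V(\theta,y)_+>\kappa'V(\theta,x)_+$ for some $\theta$ and some $x,y$ with $q(x)\le q(y)$. This strict inequality then holds on a whole interval $I=[z,z']$. If $V(\theta,x)>0$, this follows from right-continuity. Otherwise $t_+(y)<\theta\le t_+(x)$, and any $I\subset(t_+(y),\theta)$ will do.

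Let $\mu=\frac12(\delta_x+\delta_y)$ and $\nu=\frac12(\delta_z+\delta_{z'})$. The matching $x\mapsto z$, $y\mapsto z'$ is $q$-comonotonic, and the score \eqref{eq:trunc} satisfies
\[
S_I(z,x)+S_I(z',y)\ge\int_IV(\cdot,y)_+\dd H_0>\kappa'\int_IV(\cdot,x)_+\dd H_0=\kappa'\big(S_I(z',x)+S_I(z,y)\big).
\]
The strict inequality between the outer terms persists for $S_I+\varepsilon S_0$ with small $\varepsilon>0$.

If instead $V(\theta,x)_->\kappa'V(\theta,y)_-$, then either both values of $V$ are negative or $t_-(y)\le\theta<t_-(x)$. In both cases the inequality holds on an interval to the right of $\theta$, and the same computation applies with negative parts.
\end{proof}

\begin{proposition}[The case $\kappa=1$]\label{prop:mono}
The following are equivalent:
\begin{enumerate}[label=$(\alph*)$]
\item $T$ is $q$-monotone;
\item $\kappa(T,q)=1$;
\item $S_0(\cdot,x)-S_0(\cdot,y)$ is non-decreasing whenever $q(x)\le q(y)$.
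\end{enumerate}
\end{proposition}

\begin{proof}
Let $q(x)\le q(y)$. Under $(a)$ we have $t_\pm(x)\le t_\pm(y)$. The definition of the critical odds also gives $r_\theta(y,b_j)\le r_\theta(x,b_j)$ for $\theta>t_+(y)$, and $r_\theta(a_j,y)\le r_\theta(a_j,x)$ for $\theta<t_-(x)$. This is $(b)$. Statement $(b)$ says that $V(\cdot,x)\ge V(\cdot,y)$, which gives $(c)$ by \eqref{eq:mix}.

The step from $(c)$ to $(a)$ is the argument of Topkis \cite{Topkis}. If the law of $q$ under $G$ dominates its law under $F$, then $\bar S_0(\cdot,F)-\bar S_0(\cdot,G)$ is non-decreasing. For $z\in T(G)$ and $z'\in T(F)$ with $z<z'$, this gives
\[
0\ge\bar S_0(z',F)-\bar S_0(z,F)\ge\bar S_0(z',G)-\bar S_0(z,G)\ge0.
\]
So $z\in T(F)$ and $z'\in T(G)$, which orders both pairs of endpoints.
\end{proof}

The 1-elicitable coherent risk measures considered in \cite{PV} are expectiles, which are monotone. The theorem of \cite{PV} on coherent risk measures is thus an instance of \eqref{eq:sharp} with $\kappa=1$.

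\subsection{Scores of vector-valued functionals}\label{sec:vector}

The next theorem involves no functional, and $\Ob$ may be any set. Its first step solves an equation of Pexider type, as in uniqueness proofs for additive utility representations \cite{Debreu}. With continuity alone, that step gives linearity only on countably many pieces. The remaining steps show that all pieces have the same slope.

A continuum is a non-empty compact connected set. We use three classical facts; see \cite{Newman} for the plane topology behind the first two, and \cite[Theorem 6.1.27]{Engelking} for the third.
\begin{enumerate}[label=(T\arabic*)]
\item Let $\psi$ be continuous on a closed rectangle, with $\psi<s$ on one side and $\psi>s$ on the opposite side. Then $\{\psi=s\}$ contains a continuum joining the other two sides.
\item In a closed rectangle, a continuum joining two opposite sides meets every continuum joining the other two.
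\item (Sierpi\'nski) If a continuum is covered by countably many pairwise disjoint closed subsets, then it equals one of them.
\end{enumerate}

\begin{theorem}[Rigidity of continuous costs]\label{thm:rigid}
Let $k\ge2$, and let $c_1,c_2\colon\A\times\Ob\to\R$ be continuous in the first argument. Assume that $c_1(z,\cdot)-c_1(z',\cdot)$ is non-constant whenever $z\ne z'$. Then $c_1$ and $c_2$ are compatible if and only if
\[
c_2(z,y)=\lambda\,c_1(z,y)+a(z)+b(y)
\]
for some $\lambda\ge0$ and some functions $a$ and $b$.
\end{theorem}

\begin{proof}
Sufficiency is clear from \eqref{eq:compat}. For necessity we must show that $\Delta c_2=\lambda\Delta c_1$ with a constant $\lambda$, which is then non-negative by \eqref{eq:compat}. It is enough to do so on every non-degenerate closed triangle in $\A$. Indeed, each pair $z\neq z'$ determines $\lambda$, and any three points of $\A$ lie in such a triangle. After a homeomorphism we may thus replace $\A$ by the square $Q=[0,1]^2$.

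Put $c=(c_1,c_2)$ and
\[
w_{yy'}(z):=c(z,y)-c(z,y')\in\R^2 .
\]
Let $f_{yy'}$ be the sum of the two coordinates of $w_{yy'}$. By \eqref{eq:compat},
\[
\|w_{yy'}(z)-w_{yy'}(z')\|_1=|f_{yy'}(z)-f_{yy'}(z')| .
\]
Hence $w_{yy'}=\gamma_{yy'}\circ f_{yy'}$ for a Lipschitz curve $\gamma_{yy'}$ defined on the interval $f_{yy'}(Q)$. The same identity and the hypothesis on $c_1$ show that the functions $f_{yy'}$ separate the points of $Q$. The set of pairs of distinct points is Lindel\"of, so those with $y,y'$ in some countable set $\Ob_0$ already do so.

\medskip\noindent\emph{Step 1: each set $w_{yy'}(Q)$ is covered by countably many lines.}
Let $s$ be an interior point of $f_{yy'}(Q)$. Apply (T1) to a thin rectangle in $Q$ whose ends lie in $\{f_{yy'}<s\}$ and $\{f_{yy'}>s\}$. This gives a continuum $K_s\subseteq\{f_{yy'}=s\}$ with more than one point. Since $f_{xx'}=f_{xy}-f_{x'y}$, there is $x\in\Ob_0$ such that $f_{xy}$ is not constant on $K_s$. So $f_{xy}(K_s)$ contains a non-degenerate closed interval $J$ with rational endpoints.

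There are countably many pairs $(x,J)$. The interior of $f_{yy'}(Q)$ is therefore a countable union of sets $E$, on each of which one pair $(x,J)$ works and $\operatorname{diam}E<|J|$. From $w_{xy'}=w_{xy}+w_{yy'}$ we get
\[
\gamma_{xy'}(t+s)=\gamma_{xy}(t)+\gamma_{yy'}(s),\qquad t\in J,\ s\in E .
\]
If $s$ and $s+\delta$ lie in $E$, it follows that
\begin{equation}\label{eq:pexider}
\gamma_{xy}(t+\delta)-\gamma_{xy}(t)=\gamma_{yy'}(s+\delta)-\gamma_{yy'}(s)\qquad\text{whenever }t,t+\delta\in J.
\end{equation}
Suppose that $E$ is infinite. Then $\delta>0$ can be arbitrarily small, and by \eqref{eq:pexider} the curve $\gamma_{xy}$ is affine on a grid of mesh $\delta$ in $J$. Being Lipschitz, it is a uniform limit of affine maps on $J$, hence affine. By \eqref{eq:pexider} again, $\gamma_{yy'}(E)$ lies on a line. The finite sets $E$ and the endpoints of $f_{yy'}(Q)$ contribute only countably many points.

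\medskip\noindent\emph{Step 2: finitely many outcomes at once.}
Let $B\subseteq\Ob$ be finite. Let $\cE$ be the vector space of planar configurations $\xi=(\xi_y)_{y\in B}$ modulo translations. Define $W\colon Q\to\cE$ by $W(z)=(c(z,y))_{y\in B}$. For a line $L\subset\R^2$ through the origin, let $\cE_L$ consist of the configurations whose differences $\xi_y-\xi_{y'}$ all lie in $L$.

For each pair $y\ne y'$ in $B$, choose one of the lines from Step 1 and require $\xi_y-\xi_{y'}$ to lie on it. The possible choices give a cover of $W(Q)$ by countably many affine subspaces. Each has a direction space of the form
\[
P_0=\{\xi\in\cE:\ \xi_y-\xi_{y'}\in L_{yy'}\text{ for all }y\ne y'\},
\]
where the $L_{yy'}=L_{y'y}$ are lines through the origin. We claim that $P_0$ is contained in some $\cE_L$ or is one-dimensional.

Suppose that $P_0$ lies in no $\cE_L$. Then there are $y,y'$ such that $\xi_y\ne\xi_{y'}$ for some $\xi\in P_0$. A real vector space is not a union of two proper subspaces, so some $\zeta\in P_0$ has both $\zeta_y\ne\zeta_{y'}$ and $\zeta\notin\cE_{L_{yy'}}$. Thus $\zeta_y,\zeta_{y'},\zeta_{y''}$ are not collinear for some $y''$. Let $\chi\in P_0$. After subtracting a multiple of $\zeta$ and translating, we have $\chi_y=\chi_{y'}=0$. Then $\chi_{y''}\in L_{yy''}\cap L_{y'y''}=\{0\}$. For any other $x\in B$, the lines $L_{xy},L_{xy'},L_{xy''}$ are not all equal, since $\zeta_y,\zeta_{y'},\zeta_{y''}$ are not collinear. All three contain $\chi_x$, so $\chi_x=0$. Hence $P_0=\R\zeta$, as claimed.

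Enlarge each subspace of the cover with $P_0\subseteq\cE_L$ to a translate of $\cE_L$, and discard repetitions. We obtain a countable cover $\mathcal P$ of $W(Q)$. Its members are translates of spaces $\cE_L$, or lines whose direction lies in no $\cE_L$. Since $\cE_L\cap\cE_{L'}=\{0\}$ for $L\ne L'$, distinct members have at most one common point. Let $N$ be the countable set of these points. By (T3),
\begin{equation}\label{eq:sierp}
\text{if $K\subseteq Q$ is a continuum and $W(K)\cap N=\emptyset$, then $W(K)$ lies in one member of $\mathcal P$.}
\end{equation}

\noindent\emph{Step 3: a single slope.}
Fix two quadruples $R$ and $R'$ of the form $(z,z';y,y')$, and let $0<\varepsilon<\frac14$. By the Stone--Weierstrass theorem, polynomials in the functions $f_{yy'}$ are dense in $C(Q)$. We can therefore choose a finite $B$ containing the outcomes of $R$ and $R'$, and polynomials $\psi_1,\psi_2$ on $\cE$, such that
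\[
|\psi_i(W(z))-z_i|<\varepsilon\qquad\text{for }z=(z_1,z_2)\in Q,\ i=1,2 .
\]
For $s\in(\varepsilon,1-\varepsilon)\setminus\psi_i(N)$, (T1) gives a continuum $K_i(s)\subseteq\{\psi_i\circ W=s\}$ that crosses $Q$ inside the strip $|z_i-s|<\varepsilon$. Its image under $W$ avoids $N$. Every $K_1(s)$ meets every $K_2(t)$ by (T2). By \eqref{eq:sierp}, the union $G$ of all these continua is therefore mapped into a single $P\in\mathcal P$. Moreover, every point of $Q$ is within distance $3\varepsilon$ of $G$.

The set $P$ is not a line. Otherwise, for $s\ne s'$, the sets $W(K_1(s))$ and $W(K_1(s'))$ would be disjoint compact intervals in $P$. Each interval $W(K_2(t))$ meets both of them, and so would contain the gap between them. This is impossible, because the sets $W(K_2(t))$ are pairwise disjoint.

Hence $P$ is a translate of some $\cE_L$. This means that $\Delta c(z,z';y,y')\in L$ for all $z,z'\in G$ and $y,y'\in B$. So $\det(\Delta c(R),\Delta c(R'))$ vanishes once the four actions in $R$ and $R'$ are moved by at most $3\varepsilon$. Letting $\varepsilon\to0$ shows that it vanishes at $R$ and $R'$ themselves. All vectors $(\Delta c_1,\Delta c_2)$ thus lie on one line through the origin. As $\Delta c_1\not\equiv0$, we conclude that $\Delta c_2=\lambda\Delta c_1$.
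\end{proof}

\begin{corollary}[Rigidity of scores]\label{cor:rigid}
If $k\ge2$, then two compatible continuous strictly consistent scores for $T$ are proportional.
\end{corollary}

\begin{proof}
Call the scores $S_1$ and $S_2$. Given $z_0\ne z_1$, choose $F_0,F_1$ with $T(F_j)=\{z_j\}$. The function $S_1(z_0,\cdot)-S_1(z_1,\cdot)$ has negative mean under $F_0$ and positive mean under $F_1$, so it is not constant. Theorem~\ref{thm:rigid} gives $S_2=\lambda S_1+a(z)+b(y)$.

We remove $a$ by an envelope argument, as in \cite{MS}. Let $F_p=(1-p)F_0+pF_1$ and choose $z_p\in T(F_p)$. The function $G_i(p)=\min_z\bar S_i(z,F_p)$ is concave. At every $p\in[0,1]$ it has the finite supergradient $g_i(p)=\bar S_i(z_p,F_1)-\bar S_i(z_p,F_0)$. Hence $G_i(1)-G_i(0)=\int_0^1g_i\dd p$. With $\beta=\int b\dd(F_1-F_0)$ we have $g_2=\lambda g_1+\beta$, so
\[
G_2(1)-G_2(0)=\lambda\big(G_1(1)-G_1(0)\big)+\beta .
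\]
Direct substitution gives the same identity with the extra term $a(z_1)-a(z_0)$ on the right. Thus $a$ is constant, and the normalisation of the scores forces $a+b\equiv0$.
\end{proof}

\subsection{Scores of translation invariant functionals}\label{sec:trans}

Theorem~\ref{thm:rigid} is false for $k=1$, since all submodular costs are compatible. Among translation invariant functionals, the monotone ones are the only exception to rigidity. We start with a normal form, of a kind familiar from the theory of homogeneous means \cite{Pales}.

\begin{lemma}[Normal form]\label{lem:normal}
If $T$ is translation invariant, then $V(\theta,y)=n(\theta)\,v(\theta-y)$. Here $n>0$ is Borel, $v(u)$ has the sign of $u$, and $e^{-hu}v(u)$ is non-decreasing for some $h\in\R$.
\end{lemma}

\begin{proof}
Put $v(u)=V(0,-u)$. Since $r_\theta(y,y')=r_0(y-\theta,y'-\theta)$, the factorisation follows from \eqref{eq:ratio}. Let $g=\log|v|$, and for $t>0$ let
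\[
m_-(t)=\sup_{u<-t}\big(g(u+t)-g(u)\big),\qquad m_+(t)=\inf_{u>0}\big(g(u+t)-g(u)\big).
\]
The function $m_-$ is subadditive and $m_+$ is superadditive. As $r_\theta$ is non-decreasing in $\theta$,
\[
\varphi(t):=g(-1)-g(-1-t)\le m_-(t)\le m_+(t)\le g(1+t)-g(1)=:\chi(t).
\]
Choose $C>0$ such that $\{\chi>C\}$ and $\{\varphi<-C\}$ each meet $(0,2)$ in Lebesgue measure less than $\frac12$. For each $w\in(0,1]$, some $t\in(0,1)$ then gives
\[
m_+(w)\le m_+(w+t)-m_+(t)\le\chi(w+t)-\varphi(t)\le2C.
\]
Superadditivity improves this to $m_+(w)\le2C/\lfloor1/w\rfloor$.

Given $s,t>0$ and a positive integer $j$, write $t=Ns/j+w$ with an integer $N\ge0$ and $0<w\le s/j$. Then $m_-(t)\le(N/j)\,m_+(s)+m_+(w)$. Letting $j\to\infty$ gives $m_-(t)/t\le m_+(s)/s$. So there is $h$ with $m_-(t)\le ht\le m_+(t)$ for all $t>0$, which is the claim.
\end{proof}

\begin{theorem}[Rigidity on the real line]\label{thm:line}
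If $T$ is translation invariant and not monotone, then two compatible continuous strictly consistent scores for $T$ are proportional.
\end{theorem}

\begin{proof}
Call the scores $S_1$ and $S_2$. Absorbing $n$ into the measures of Proposition~\ref{prop:mix}, we have
\[
S_i(z',y)-S_i(z,y)=\int_z^{z'}v(\theta-y)\dd H_i(\theta).
\]
The measures $H_i$ are atomless and have full support. They are locally finite, because $|v|$ is bounded away from zero on compact sets not containing $0$.

\medskip\noindent\emph{Step 1: a change of sign.}
By Lemma~\ref{lem:normal}, $v$ has locally bounded variation and $v(x-)\le v(x)\le v(x+)$. By Proposition~\ref{prop:mono}, there are $u<u'$ with $v(u)>v(u')$. Fix $R>\max(|u|,|u'|)$. A rectifiable curve meets almost every horizontal line finitely often (Banach's indicatrix theorem). We apply this to the graph of $v$ with its jumps filled in. It gives a level $c\in(v(u'),v(u))$, $c\ne0$, for which only finitely many $x\in[-R,R]$ satisfy $v(x-)\le c\le v(x+)$. On each interval between these points, $v-c$ and its one-sided limits have one strict sign.

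This sign is positive just to the right of $u$ and negative just to the left of $u'$. So it changes from positive to negative at some $u_1$. It also changes from negative to positive at some $u_0$. Indeed, if $c>0$, then $u>0$ and the sign is negative on $(-R,0)$. If $c<0$, then $u'<0$ and the sign is positive on $(0,R)$. Put
\[
D(t):=v(u_0+t)-v(u_1+t).
\]
For some $\rho>0$, the function $D$ and its one-sided limits are strictly negative on $(-\rho,0)$ and strictly positive on $(0,\rho)$. For every $\tau\in\R$,
\begin{equation}\label{eq:cross}
\Delta S_i(z,z';\tau-u_0,\tau-u_1)=\int_z^{z'}D(\theta-\tau)\dd H_i(\theta).
\end{equation}

\noindent\emph{Step 2: the density is constant.}
Let $H=H_1+H_2$. The derivative $\lambda(z)=\lim_{x\to z}\int_z^x\mathrm dH_1\big/\int_z^x\mathrm dH$ exists $H$-almost everywhere and is a density of $H_1$ with respect to $H$. Take two points $z<z'<z+\rho$ at which it exists. The map
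\[
\tau\mapsto\int_z^{z'}D(\theta-\tau)\dd H(\theta)
\]
is continuous, because $H$ is atomless and $D$ is locally bounded with countably many discontinuities. It is positive at $z$ and negative at $z'$. Fix a zero $\tau\in(z,z')$, and write $d(\theta)=|D(\theta-\tau)|$. For small $\eta>0$, choose $z_\eta\in(z,\tau)$ and $z'_\eta\in(\tau,z')$ with
\[
\int_z^{z_\eta}d\dd H=\eta=\int_{z'_\eta}^{z'}d\dd H .
\]
The two cross-differences \eqref{eq:cross} sum to zero, both for $[z,z']$ and for $[z_\eta,z'_\eta]$. By \eqref{eq:compat}, each of them is zero. Subtracting the two identities for $i=1$ gives
\[
\int_z^{z_\eta}d\dd H_1=\int_{z'_\eta}^{z'}d\dd H_1 .
\]
Divide by $\eta$ and let $\eta\to0$. Since $d(z+)>0$ and $d(z'-)>0$, we obtain $\lambda(z)=\lambda(z')$. The points at which $\lambda$ exists are dense, so $\lambda$ is constant on them. Hence $H_1$ and $H_2$ are proportional, and so are the scores.
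\end{proof}

\begin{remark}[Role of the hypotheses]\label{rem:hyp}
Theorem~\ref{thm:rigid} fails if $c_2$ is discontinuous. By the triangle inequality, $\|z-y\|$ and $\Id_{\{z\ne y\}}$ are compatible on $\R^2$.

Theorem~\ref{thm:line} fails without translation invariance. Let $\beta$ be smooth and supported in $[0,1]\times[2,3]$, with $|\partial_\theta\beta|<1$ and $C:=\max\partial_y\beta>1$. Consider the scores
\[
\int_y^z\big(\theta-y+\beta(\theta,y)\big)\,w(\theta)\dd\theta,
\]
where $w>0$ is continuous and $w=1$ on $(-\infty,1+C]$. They all elicit the same functional, which is not monotone by Proposition~\ref{prop:mono}. For $z<z'$ and $y<y'$, the cross-difference does not depend on $w$ if $z'\le1+C$, and it is positive otherwise. So any two of these scores are compatible.
\end{remark}

\subsection{Classification of functionals}\label{sec:main}

We can now prove the main result. Its hypothesis only ensures that there are different scores to compare. For $k=1$ it always holds, by the observation following \eqref{eq:trunc}.

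\begin{theorem}[Simultaneous optimality]\label{thm:main}
Let $T$ satisfy Assumption~\ref{asm} and have two non-proportional continuous strictly consistent scores. The following are equivalent.
\begin{enumerate}[label=$(\roman*)$]
\item For all marginals $\mu,\nu$, some coupling is optimal for every consistent score.
\item Any two continuous strictly consistent scores are compatible.
\item $k=1$, and $T$ is $q$-monotone for some index $q$.
\end{enumerate}
In that case every $q$-comonotonic coupling is optimal for every consistent score. If $k\ge2$, or if $T$ is translation invariant, these statements are also equivalent to the following.
\begin{enumerate}[label=$(\roman*)$,start=4]
\item Some two non-proportional continuous strictly consistent scores are compatible.
\end{enumerate}
\end{theorem}

\begin{proof}
Under $(iii)$, Proposition~\ref{prop:mono} and Theorem~\ref{thm:sharp} show that $q$-comonotonic couplings are optimal for every consistent score. This gives $(i)$. The implications $(i)\Rightarrow(ii)\Rightarrow(iv)$ are immediate. If $k\ge2$, then $(iv)$ is false by Corollary~\ref{cor:rigid}, so all four statements are false. If $T$ is translation invariant, then $(iv)$ implies $(iii)$ by Theorem~\ref{thm:line}.

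It remains to derive $(iii)$ from $(ii)$ when $k=1$. For $x,y\in\Ob$, let $f=S_0(\cdot,x)-S_0(\cdot,y)$. Suppose that $f$ has a positive increment over a compact interval $I$ and a negative increment over a compact interval $J$. Take $[z,z']\supseteq I\cup J$. At $(z,z';x,y)$ we then have $\Delta S_I>0>\Delta S_J$. So $S_I+\varepsilon S_0$ and $S_J+\varepsilon S_0$ are not compatible for small $\varepsilon$, contrary to $(ii)$. Hence $f$ is monotone.

Choose $\alpha_n<\beta_n$ in $\A$ with $\alpha_n\downarrow\inf\A$ and $\beta_n\uparrow\sup\A$, and define the index
\[
q(y):=\sum_{n\ge1}2^{-n}\arctan\big(S_0(\alpha_n,y)-S_0(\beta_n,y)\big).
\]
If $f$ is non-increasing and not constant, then $q(x)>q(y)$. So $f$ is non-decreasing whenever $q(x)\le q(y)$. By Proposition~\ref{prop:mono}, $T$ is $q$-monotone.
\end{proof}

If $\Ob=\A\subseteq\R$ and $T(\delta_y)=\{y\}$, then the index in $(iii)$ must be strictly increasing. In this case $(iii)$ says that $T$ is monotone.

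\section{Applications}\label{sec:app}

\subsection{The Esscher premium}

For $h>0$, the Esscher premium $T(F)=\int ye^{hy}\dd F(y)\big/\int e^{hy}\dd F(y)$ is elicited by $S_0(z,y)=e^{hy}(z-y)^2$.

\begin{corollary}[Esscher premium]
Let $\Ob=\A=(0,d)$. The least constant $\kappa$ for which the comonotonic coupling satisfies \eqref{eq:sharp}, for all consistent scores and all marginals, is
\[
\kappa=1\quad\text{if }hd\le1,\qquad\qquad\kappa=\frac{e^{hd-1}}{hd}\quad\text{if }hd>1 .
\]
For $\Ob=\A=\R$ no finite constant exists, and no two non-proportional continuous strictly consistent scores are compatible.
\end{corollary}

\begin{proof}
By \eqref{eq:ratio}, $V(\theta,y)$ equals $v(\theta-y)$ with $v(u)=ue^{-hu}$, up to a positive factor depending on $\theta$. The function $v$ increases on $(-\infty,1/h]$ and decreases afterwards. Hence the monotonicity constant is $\sup\{v(u)/v(u'):0<u\le u'<d\}$, which has the stated value. On the whole line the supremum is infinite. Now apply Theorem~\ref{thm:sharp}, Proposition~\ref{prop:mono} and Theorem~\ref{thm:line}.
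\end{proof}

For $hd=2$, for instance, the quantile formula overestimates each of these MK divergences by at most $36\%$.

\subsection{Expected Shortfall}

Let $\Ob=\R$, $\A=\{z\in\R^2:z_1\le z_2\}$ and $\alpha\in(0,1)$. Let $T(F)$ consist of the pairs $z$ in which $z_1$ is an $\alpha$-quantile of $F$ and $z_2$ is the Expected Shortfall
\[
\mathrm{ES}_\alpha(F)=\min_{x}\Big\{x+\frac1{1-\alpha}\int(y-x)_+\dd F(y)\Big\}.
\]
Continuous strictly consistent scores were found by Fissler and Ziegel \cite{FZ}. In our notation they read
\begin{equation}\label{eq:FZ}
S(z,y)=\big(\Id_{\{y\le z_1\}}-\alpha\big)\big(g(z_1)-g(y)\big)+\phi(z_2)-\phi(y)+\phi'(z_2)\Big(z_1-z_2+\frac{(y-z_1)_+}{1-\alpha}\Big).
\end{equation}
Here $g$ is continuous and non-decreasing, and $\phi$ is differentiable, strictly increasing and strictly concave. Two-point distributions show that Assumption~\ref{asm} $(ii)$ holds. Although Expected Shortfall is coherent, simultaneous optimality fails for general marginals. It is restored when the two components of the forecast move together.

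\begin{corollary}[Expected Shortfall]
No two non-proportional continuous strictly consistent scores for $T$ are compatible. If, however, $\mu$ and $\nu$ have compact support and $\nu$ is comonotonic, then the coupling that makes $(Y,Z_1,Z_2)$ comonotonic is optimal for all scores \eqref{eq:FZ}.
\end{corollary}

\begin{proof}
The first claim is Corollary~\ref{cor:rigid}. Up to terms depending on $z$ alone or on $y$ alone, the score \eqref{eq:FZ} equals
\[
\big(g(y)-g(z_1)\big)_++\frac{\phi'(z_2)}{1-\alpha}\,(y-z_1)_+ .
\]
Since $\phi'$ is positive and decreasing, $S(z',\cdot)-S(z,\cdot)$ is non-increasing whenever $z\le z'$ componentwise. The support of $\nu$ is a compact chain, which we parametrise by $z_1+z_2$. In this parameter and $y$, the cost is continuous and submodular. For such costs the comonotonic coupling is optimal \cite{RR}.
\end{proof}

\end{document}
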